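\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}

\newcommand{\cX}{\mathcal X}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cU}{\mathcal U}
\newcommand{\cP}{\mathcal P}
\newcommand{\RR}{\mathbb R}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\EE}{\mathbb E}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\ud}{\mathrm d}
\newcommand{\id}{\mathrm{id}}
\DeclareMathOperator{\dvg}{div}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{Variational Transport without Resampling:\\ Linear Convergence up to the Minimax Statistical Error}
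\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Variational transport minimizes a functional of a probability distribution by repeatedly fitting a dual function to $N$ particles and moving the particles along its gradient. Yang, Zhang, Chen and Wang (2020) proved linear convergence up to a statistical error that is never smaller than $N^{-1/3}$, for a variant that draws fresh particles at every step. We show that their hypotheses hold only for constant objectives. We then prove a stronger conclusion for the algorithm that keeps its particles, under hypotheses that we verify for smooth $f$-divergences and convex mean-field free energies on the $d$-dimensional torus. If the initial density is positive with Sobolev smoothness $r>d/2+2$, and the dual functions are trigonometric polynomials of suitable degree, then the objective converges linearly up to an error of order $N^{-2r/(2r+d)}$, simultaneously for all iterations. No method that learns an invertible transport map from $N$ samples attains a smaller order. Along the particles themselves, the objective seen by the dual class converges linearly with no statistical error at all.
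\end{abstract}

\section{Introduction}

We consider the distributional optimization problem $\min_pF(p)$ over probability distributions on the torus $\cX=\RR^d/\ZZ^d$, for objectives of the form
\begin{equation}\label{eq:F}
F(p)=\sup_{f\in C(\cX)}\Bigl\{\int f\,\ud p-F^*(f)\Bigr\}.
\end{equation}
Posterior sampling, entropy-regularized nonconvex optimization and $f$-divergence minimization are instances. The variational transport algorithm of Yang, Zhang, Chen and Wang \cite{YZCW} represents $p$ by $N$ particles. It solves \eqref{eq:F} for their empirical measure over a tractable function class, and moves every particle against the gradient of the solution. After $k$ steps it has built a map $T_k$, which carries the initial density $p_0$ to $\hat p_k=(T_k)_\sharp p_0$.

The main theorem of \cite{YZCW} assumes a Polyak-\L ojasiewicz (PL) inequality with constant $\mu$ and a source condition of order $\beta\in(1,2)$ in a reproducing kernel Hilbert space (RKHS). For stepsize $\alpha$ and $\rho=1-\alpha\mu/2$, it states that with high probability
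\begin{equation}\label{eq:old}
F(\hat p_k)-\inf F\le\rho^k\bigl[F(p_0)-\inf F\bigr]+O\bigl((\log N/N)^{(\beta-1)/(\beta+1)}\bigr),\qquad k<N.
\end{equation}
This guarantee has three limitations. First, it concerns a modified algorithm that draws $N$ new samples in every iteration. In the algorithm proposed for use, the particles are dependent after one step. Second, the exponent is below $1/3$ however smooth the problem is. Third, the PL inequality and the source condition are imposed at every density. We show that this forces $F$ to be constant, so a meaningful improvement must also change the hypotheses. In particular, the regularity of the iterates has to be proved.

\medskip
\noindent{\bf Our Contribution.} We remove all three limitations. We analyze the algorithm without resampling, with the trigonometric polynomials of frequency at most $M$ as the function class. Our hypotheses concern only $F^*$ and the exact gradient flow from $p_0$. They hold, for example, for the Kullback-Leibler (KL) divergence to any smooth positive target, from any positive $p_0\in H^r$ with $r>d/2+2$. For $M\asymp N^{1/(2r+d)}$ and $\alpha\asymp M^{-2}$, with small enough constants, Theorem \ref{thm:main} gives
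\[
F(\hat p_k)-\inf F\le2\rho^k\bigl[F(p_0)-\inf F\bigr]+O\bigl(N^{-2r/(2r+d)}\bigr)\qquad\text{for all }k\ge0 .
\]
The exponent exceeds $1/2$ and tends to one as $r$ grows. Theorem \ref{thm:lower} shows that it is optimal. If instead the RKHS is fixed and the objective is the supremum over that RKHS, as in \cite[\S4]{YZCW}, then a constant stepsize gives the error $O(\log N/N)$ (Corollary \ref{cor:fixed}).

The proof has two main ingredients. An analytic continuation argument shows that, at the frequencies the algorithm can see, the dependent particles behave for all time like the transport of one density estimate formed at initialization. A pair of energy estimates then bounds this transported estimate in $H^r$, although its high frequencies are not damped. As a consequence, the sampling error enters the PL inequality only as a factor close to one.

\medskip
\noindent{\bf Related Works.} Variational transport has been extended to zero-sum games, constrained domains and nonsmooth regularizers \cite{Liu,NS1,NS2}. We are not aware of an earlier statistical analysis with reused particles. With a ridge penalty and an $f$-divergence, its population limit is the flow of a kernel-regularized divergence \cite{KALE,SNRS}. In the $\chi^2$ case, Chen et al.\ \cite{DrMMD} prove exponential convergence up to a barrier term, assuming regularity along the regularized trajectory. For the KL divergence, our inner problem is the exponential-family density estimator of Barron and Sheu \cite{BS}, who obtained the rate $N^{-2r/(2r+d)}$ for a single independent sample.

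Several recent works give finite-particle rates for other deterministic schemes. For regularized Stein variational gradient descent, He et al.\ \cite{He} bound time-averaged laws. Agazzi et al.\ \cite{Agazzi} approximate the heat flow on the circle uniformly in time, at rate $N^{-2/5}$ in $W_1$. Lee and Ghosal \cite{LG} prove uniform-in-time Wasserstein bounds for Coulomb discrepancies. Kim and Park \cite{KP}, following Oelschl\"ager \cite{Oel}, treat porous medium equations on finite time intervals. The results of \cite{Agazzi,LG,KP} are in continuous time and use modulated energies. None of these results gives a minimax rate for the objective value of the learned map.

We borrow several ideas. Uniformity in time is obtained from an integrable velocity gradient, as in \cite{Agazzi,LG}. The failure of PL inequalities on point clouds is noted for another objective in \cite{MSS}, and PL inequalities are derived from density bounds in \cite{CCF}. Weighting a Sobolev energy by the reciprocal density, and tracking a strip of analyticity along a flow, are classical in fluid mechanics \cite{Majda,BB}. The lower bound is a reduction to Assouad's argument \cite{Tsy}.

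\medskip
\noindent{\bf Notation.} We identify densities with measures and write $T_\sharp p$ for the pushforward. The bracket $\la\cdot,\cdot\ra$ denotes the $L^2(\cX)$ inner product or the integral of a function against a measure. The norm $|\cdot|$ is Euclidean, also on tensors, and $C(\cX)$ carries the supremum norm. The positive constants $c$ and $C$ may change from line to line and never depend on $N$, $M$, $\alpha$ or $k$.

\section{Background}

\subsection{Sobolev Spaces and Trigonometric Polynomials}

Let $J=(1-\Delta)^{1/2}$. The space $H^j$ has inner product $\la g,h\ra_j=\la J^jg,J^jh\ra$ and norm $\|\cdot\|_j$. Thus $\|\cdot\|_0$ is the $L^2$ norm, while $\|\cdot\|_\infty$ is the supremum norm. We use freely the interpolation inequalities between these spaces and the embedding $H^j\subset C^l$ for $j>d/2+l$. Throughout, we fix a real number $r>d/2+2$ and set
\[
a=\min\{1,(r-d/2-2)/3\},\qquad s=r-a .
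\]
Then $s\ge r-1$ and $s>d/2+2+a$.

We write $\hat g(\xi)=\int e^{-i\xi\cdot x}g(x)\,\ud x$ for $\xi\in2\pi\ZZ^d$. For $M\ge1$, let $\cH_M$ be the space of real trigonometric polynomials with frequencies $|\xi|\le M$. It is a finite-dimensional RKHS. The Fourier projection $P_M$ onto $\cH_M$ also acts on measures, and for $l\ge0$ it satisfies
\begin{equation}\label{eq:bern}
\|P_Mg\|_{j+l}\le(2M)^l\|g\|_j,\qquad\|g-P_Mg\|_{j-l}\le M^{-l}\|g\|_j .
\end{equation}
For $j\ge1$ we have the product, commutator and composition estimates \cite{KatoPonce,Taylor}
\begin{align}
\|gh\|_j&\le C\bigl(\|g\|_\infty\|h\|_j+\|g\|_j\|h\|_\infty\bigr),\label{eq:prod}\\
\|J^j(gh)-gJ^jh\|_0&\le C\bigl(\|\nabla g\|_\infty\|h\|_{j-1}+\|g\|_j\|h\|_\infty\bigr),\label{eq:comm}\\
\|\psi(g)-\psi(0)\|_j&\le C\|g\|_j .\label{eq:moser}
\end{align}
In \eqref{eq:moser}, $\psi$ is smooth near a compact interval that contains zero and the range of $g$, and $C$ depends on $\psi$ and that interval.

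\subsection{Wasserstein Gradient Flow}

If the supremum in \eqref{eq:F} is attained at a regular function $f_p$, then the Wasserstein gradient of $F$ at $p$ is $-\dvg(p\nabla f_p)$, and its squared norm is $\int|\nabla f_p|^2\,\ud p$; see \cite[\S3.2]{YZCW}. Accordingly, the gradient flow is the equation $\partial_tp=\dvg(p\nabla f_p)$, and the PL inequality at $p$ reads
\begin{equation}\label{eq:PL}
\mu\bigl[F(p)-\inf F\bigr]\le\int|\nabla f_p|^2\,\ud p .
\end{equation}

\section{The Variational Transport Algorithm}

\subsection{Examples of Distributional Optimization}

\begin{example}[Divergences]\label{ex:div}
Let $q$ be a smooth positive density. Let $\phi\in C^\infty(0,\infty)$ satisfy $\phi''>0$ and $\phi(1)=\phi'(1)=0$, and let $\phi^*$ be its convex conjugate. The choice $F^*(f)=\int\phi^*(f)\,q$ gives the divergence $F(p)=\int\phi(p/q)\,q$. This covers the KL, reverse KL, $\chi^2$, squared Hellinger and Jensen-Shannon divergences. The target may have any number of modes.
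\end{example}

\begin{example}[Mean-Field Free Energies]\label{ex:mf}
Let $V$ be smooth, and let $W$ be the integral operator of a smooth symmetric positive semidefinite kernel. The free energy $\int p\log p+\la V,p\ra+\la p,Wp\ra/2$ has a smooth positive minimizer $q$, and $\log q+V+Wq$ is constant. Up to an affine function of the mass $\int p$, it therefore equals
\[
F(p)=\int\bigl[p\log(p/q)-p+q\bigr]+\la p-q,W(p-q)\ra/2 .
\]
We let $F^*$ be the conjugate of this expression over nonnegative $p$. An affine function of the mass only shifts the dual solutions by a constant, so the algorithm below does not need to know $q$.
\end{example}

\subsection{Variational Transport}

Draw $x_1,\dots,x_N$ independently from $p_0$, once. Let $\nu_0=N^{-1}\sum_i\delta_{x_i}$ and $T_0=\id$. For $k\ge0$, set
\begin{equation}\label{eq:alg}
\nu_k=(T_k)_\sharp\nu_0,\qquad
f_k=\operatorname*{argmax}_{f\in\cH_M}\bigl\{\la f,\nu_k\ra-F^*(f)\bigr\},\qquad
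T_{k+1}=(\id-\alpha\nabla f_k)\circ T_k .
\end{equation}
This is Algorithm 1 of \cite{YZCW} with the function class $\cH_M$. The frequency cutoff takes the place of the ridge penalty used in their analysis. Like them, we measure progress at the density $\hat p_k=(T_k)_\sharp p_0$, which is the law of a new draw from $p_0$ passed through the learned map. We also consider the objective seen by the function class,
\[
F_M(p)=\sup_{f\in\cH_M}\bigl\{\la f,p\ra-F^*(f)\bigr\}.
\]

\section{Theoretical Results}

We first explain why the hypotheses behind \eqref{eq:old} cannot be kept. In \cite[\S4]{YZCW}, the maximizers $f_p$ are assumed to be bounded in a power space of the RKHS, uniformly over all densities $p$. Together with the assumed bounds on the derivatives of the kernel, this bounds $f_p$ in $C^2$. The inequality \eqref{eq:PL} is also assumed for all densities.

\begin{proposition}\label{prop:const}
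Let $F(p)=\sup_{f\in\mathcal F}\{\la f,p\ra-F^*(f)\}$ for some class $\mathcal F$ of functions on $\cX$. Suppose that there are $H,\mu>0$ such that, for every probability density $p$, the supremum is attained at some $f_p\in C^2$ that satisfies $\|\nabla f_p\|_\infty\le H$, $\|\nabla^2f_p\|_\infty\le H$ and \eqref{eq:PL}. Then $F$ is constant on probability densities.
\end{proposition}
\begin{proof}The proof is in \S\ref{sec:pf-const}.\end{proof}

In \S\ref{sec:stat} we control the dependence created by reusing the particles. In \S\ref{sec:opt} we state our hypotheses, the convergence theorem and the matching lower bound.

\subsection{Statistical Analysis}\label{sec:stat}

We compare the particles with a projection estimate of $p_0$, which appears only in the analysis:
\[
\bar M=N^{1/(2r+d)},\qquad\sigma_0=P_{\bar M}\nu_0 .
\]

\begin{theorem}[Reusing the Particles]\label{thm:stat}
\leavevmode
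\begin{enumerate}
\item[(i)] If $\|p_0\|_r\le R$, then with probability at least $1-\exp(-N^{d/(2r+d)})$,
\begin{equation}\label{eq:event}
\|\sigma_0-p_0\|_0\le C\bar M^{-r},\qquad\|\sigma_0\|_r\le C,
\end{equation}
where $C$ depends only on $d$, $r$ and $R$.
\item[(ii)] For every $\Gamma>0$ there are $A\ge2$ and $M_0$, depending only on $d$, $r$ and $\Gamma$, with the following property. Let $M_0\le M\le\bar M/A$ and $k\ge0$. Let $f_0,\dots,f_{k-1}$ be any elements of $\cH_M$ with $\alpha\sum_{l<k}\|f_l\|_s\le\Gamma$, and let $T_k$ be the composition of the maps $\id-\alpha\nabla f_l$. Then, for every realization of the sample,
\begin{equation}\label{eq:couple}
\bigl\|P_{2M}(T_k)_\sharp(\nu_0-\sigma_0)\bigr\|_{r+1}\le M^{-r}.
\end{equation}
\end{enumerate}
\end{theorem}
\begin{proof}The proof is in \S\ref{sec:pf-stat}.\end{proof}

Part (ii) is deterministic, so the functions $f_l$ may depend on the sample in any way. Randomness enters only through the event \eqref{eq:event}, and no union bound over the iterations is needed.

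\subsection{Optimization Theory}\label{sec:opt}

\begin{assumption}[Objective]\label{as:obj}
The functional $F^*\colon C(\cX)\to(-\infty,\infty]$ is convex. On an open convex set $\cU\ni0$ it is finite and has G\^ateaux derivative $g\mapsto\la\Lambda f,g\ra$ at $f$. The map $\Lambda$, nonlinear in general, is a homeomorphism from $\cU$ onto the strictly positive continuous functions, and $q=\Lambda0$ is a probability density in $H^{r+1}$.

Moreover, for every compact convex $\cK\subset\cU$ that is bounded in the Lipschitz norm, there are $\kappa,L>0$ such that, for all $f,g$ in a neighborhood of $\cK$ in $\cU$,
\begin{equation}\label{eq:A1}
\la\Lambda f-\Lambda g,f-g\ra\ge\kappa\|f-g\|_0^2,\qquad\|\Lambda f-\Lambda g\|_0\le L\|f-g\|_0,
\end{equation}
and, for all $f\in\cK\cap H^j$,
\begin{align}
\|\Lambda f-q\|_j&\le L\|f\|_j,&&j\in\{r-1,r,r+1\},\label{eq:A2}\\
\la\nabla(\Lambda f-q),\nabla f\ra_{j-1}&\ge\kappa\|f\|_j^2-L\|f\|_0^2,&&j\in\{r,r+1\}.\label{eq:A3}
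\end{align}
\end{assumption}

The first inequality in \eqref{eq:A1} is a local form of the strong convexity assumed in \cite{YZCW}, and the second is the matching upper bound. Conditions \eqref{eq:A2} and \eqref{eq:A3} are their counterparts for derivatives. For the KL divergence, $\Lambda f=qe^f$. We do not assume that $F$ is smooth in the Wasserstein distance.

By convexity, $f\in\cU$ attains the supremum in \eqref{eq:F} for $p=\Lambda f$. Testing with $f=0$ shows that $q$ minimizes both $F$ and $F_M$, with the common value $F_\star=-F^*(0)$.

\begin{assumption}[Exact Flow]\label{as:flow}
There is a compact convex set $\cK_0\subset\cU$, containing zero and bounded in $H^r$, and a curve $u\in C([0,\infty);C^2(\cX))$ in $\cK_0$, such that $\pi_t=\Lambda u_t$ is a weak solution of $\partial_t\pi_t=\dvg(\pi_t\nabla u_t)$ with $\pi_0=p_0$.
\end{assumption}

This is a source condition along a single curve, which does not depend on the algorithm. Fix $\epsilon_0>0$ so small that the compact convex set
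\[
\cK=\cK_0+\{g:\|g\|_s\le\epsilon_0\}
\]
lies in $\cU$. From now on, $\kappa$ and $L$ refer to this $\cK$. We let $\mu>0$ be any constant such that
\begin{equation}\label{eq:localPL}
\mu\bigl[F(\Lambda f)-F_\star\bigr]\le\int|\nabla f|^2\,\Lambda f\qquad\text{for all }f\in\cK\text{ with }\textstyle\int\Lambda f=1 .
\end{equation}
Such a constant always exists, as we check after \eqref{eq:quad}. For the KL divergence one may take the logarithmic Sobolev constant of $q$, normalized as in \eqref{eq:PL}.

Let $\cP(R)$ be the set of probability densities $p$ with $\|p\|_r\le R$ and $p\ge1/R$.

\begin{proposition}\label{prop:ex}
Examples \ref{ex:div} and \ref{ex:mf} satisfy Assumption \ref{as:obj}. For each $R$, they satisfy Assumption \ref{as:flow} for all $p_0\in\cP(R)$, with a common set $\cK_0$.
\end{proposition}
\begin{proof}The proof is in \S\ref{sec:pf-ex}.\end{proof}

\begin{theorem}[Convergence without Resampling]\label{thm:main}
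Under Assumptions \ref{as:obj} and \ref{as:flow}, there are $c,C,M_0>0$, depending only on $d,r,F^*,\cK_0,\epsilon_0$ and $\mu$, such that the following holds. Let
\[
M_0\le M\le cN^{1/(2r+d)},\qquad0<\alpha\le cM^{-2},\qquad\rho=1-\alpha\mu/2 .
\]
With probability at least $1-\exp(-N^{d/(2r+d)})$, for all $k\ge0$ simultaneously, the maximizer in \eqref{eq:alg} exists and is unique, $T_k$ is a diffeomorphism, and
\begin{align}
F(\hat p_k)-F_\star&\le2\rho^k\bigl[F(p_0)-F_\star\bigr]+CM^{-2r},\label{eq:main}\\
F_M(\nu_k)-F_\star&\le\rho^k\bigl[F_M(\nu_0)-F_\star\bigr].\label{eq:main2}
\end{align}
On the same event, the particles converge to points $x_i^\infty$ that satisfy $N^{-1}\sum_ig(x_i^\infty)=\int gq$ for all $g\in\cH_M$. For $M=cN^{1/(2r+d)}$, the last term in \eqref{eq:main} is $O(N^{-2r/(2r+d)})$.
\end{theorem}
\begin{proof}The proof is in \S\ref{sec:pf-main}.\end{proof}

To compare with \eqref{eq:old}, take the Sobolev space $H^b$ as the RKHS there. The kernel bounds then require $b>d/2+2$, and the source condition asks for smoothness $r=\beta b$. For this $r$, the exponent improves from $(\beta-1)/(\beta+1)<1/3$ to $2r/(2r+d)>1/2$. The logarithm and the limit on $k$ disappear, and the whole run uses $N$ samples.

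The restriction $\alpha\le cM^{-2}$ is the usual one for explicit schemes for parabolic equations. It means that the optimal error is reached after $O(N^{2/(2r+d)}\log N)$ iterations. In \cite[\S4]{YZCW} the RKHS does not depend on $N$, and the objective is defined as the supremum over it. In that setting our stepsize is constant as well.

\begin{corollary}[Fixed RKHS]\label{cor:fixed}
In Theorem \ref{thm:main}, fix $M\ge M_0$ and $0<\alpha\le cM^{-2}$. There is a constant $C_M$ such that, for all large $N$, with probability at least $1-1/N$,
\[
F_M(\hat p_k)-\inf F_M\le2\rho^k\bigl[F_M(p_0)-\inf F_M\bigr]+C_M\log N/N\qquad\text{for all }k\ge0 .
\]
\end{corollary}
\begin{proof}The proof is in \S\ref{sec:pf-fixed}.\end{proof}

\begin{theorem}[Minimax Lower Bound]\label{thm:lower}
Let Assumption \ref{as:obj} hold and let $R\ge2$. There is $c>0$ with the following property. For every $N$ and every measurable rule, possibly randomized, that turns $N$ independent samples into a homeomorphism $T$ of $\cX$, there is a sampling density $p_0\in\cP(R)$ for which
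\[
F(T_\sharp p_0)-F_\star\ge cN^{-2r/(2r+d)}
\]
with probability at least $1/8$.
\end{theorem}
\begin{proof}The proof is in \S\ref{sec:pf-lower}.\end{proof}

The rule may use full knowledge of $F$. Like variational transport, it sees $p_0$ only through the sample. For Examples \ref{ex:div} and \ref{ex:mf}, the upper and lower bounds hold over the same class $\cP(R)$ and agree up to a constant factor.

\section{Conclusion}

Variational transport needs no resampling. With a frequency cutoff, one sample suffices for arbitrarily many iterations, and the learned map converges linearly up to the minimax error. Our constants are not explicit and depend on the dimension. As in \cite{YZCW}, the domain is periodic and the inner problem is solved exactly. Assumption \ref{as:obj} excludes integral probability metrics, and we do not know whether the ridge-penalized algorithm attains the same rate uniformly in time.

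\begin{thebibliography}{99}\small
\bibitem{Agazzi} A. Agazzi, G. Bruno, F. Pasqualotto and P. Rigollet. Quantitative diffusive limits for singular nonlocal transport. arXiv:2609.11837, 2026.
\bibitem{Aronson} D. G. Aronson. Non-negative solutions of linear parabolic equations. \emph{Ann. Scuola Norm. Sup. Pisa} 22, 1968.
\bibitem{BB} C. Bardos and S. Benachour. Domaine d'analycit\'e des solutions de l'\'equation d'Euler dans un ouvert de $\RR^n$. \emph{Ann. Scuola Norm. Sup. Pisa} 4, 1977.
\bibitem{BS} A. R. Barron and C.-H. Sheu. Approximation of density functions by sequences of exponential families. \emph{Ann. Statist.} 19, 1991.
\bibitem{Bousquet} O. Bousquet. A Bennett concentration inequality and its application to suprema of empirical processes. \emph{C. R. Math.} 334, 2002.
\bibitem{DrMMD} Z. Chen, A. Mustafi, P. Glaser, A. Korba, A. Gretton and B. K. Sriperumbudur. (De)-regularized maximum mean discrepancy gradient flow. \emph{J. Mach. Learn. Res.} 26, 2025.
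\bibitem{CCF} L. Chizat, M. Colombo and X. Fern\'andez-Real. Convergence of drift-diffusion PDEs arising as Wasserstein gradient flows of convex functions. arXiv:2507.12385, 2025.
\bibitem{KALE} P. Glaser, M. Arbel and A. Gretton. KALE flow: a relaxed KL gradient flow for probabilities with disjoint support. \emph{NeurIPS}, 2021.
\bibitem{He} Y. He, K. Balasubramanian, S. Banerjee and P. Ghosal. Finite-particle rates for regularized Stein variational gradient descent. arXiv:2602.05172, 2026.
\bibitem{KatoPonce} T. Kato and G. Ponce. Commutator estimates and the Euler and Navier-Stokes equations. \emph{Comm. Pure Appl. Math.} 41, 1988.
\bibitem{KP} I. Kim and S. Park. Convergence of particle systems to the porous medium equation in the full moderate interaction regime. arXiv:2612.15945, 2026.
\bibitem{LSU} O. A. Ladyzhenskaya, V. A. Solonnikov and N. N. Ural'tseva. \emph{Linear and Quasi-linear Equations of Parabolic Type}. AMS, 1968.
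\bibitem{LG} J. Lee and P. Ghosal. Uniform-in-time and uniform-in-temperature particle approximations of Coulomb MMD flows. arXiv:2610.15950, 2026.
\bibitem{Liu} L. Liu, Y. Zhang, Z. Yang, R. Babanezhad and Z. Wang. Infinite-dimensional optimization for zero-sum games via variational transport. \emph{ICML}, 2021.
\bibitem{Majda} A. Majda. \emph{Compressible Fluid Flow and Systems of Conservation Laws in Several Space Variables}. Springer, 1984.
\bibitem{MSS} Q. M\'erigot, F. Santambrogio and C. Sarrazin. Non-asymptotic convergence bounds for Wasserstein approximation using point clouds. \emph{NeurIPS}, 2021.
\bibitem{NS1} D. H. Nguyen and T. Sakurai. Mirror variational transport: a particle-based algorithm for distributional optimization on constrained domains. \emph{Mach. Learn.} 112, 2023.
\bibitem{NS2} D. H. Nguyen and T. Sakurai. Moreau-Yoshida variational transport: a general framework for solving regularized distributional optimization problems. arXiv:2307.16358, 2023.
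\bibitem{Oel} K. Oelschl\"ager. Large systems of interacting particles and the porous medium equation. \emph{J. Differential Equations} 88, 1990.
\bibitem{SNRS} V. Stein, S. Neumayer, N. Rux and G. Steidl. Wasserstein gradient flows for Moreau envelopes of $f$-divergences in reproducing kernel Hilbert spaces. arXiv:2402.04613, 2024.
\bibitem{Taylor} M. E. Taylor. \emph{Pseudodifferential Operators and Nonlinear PDE}. Birkh\"auser, 1991.
\bibitem{Tsy} A. B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
\bibitem{YZCW} Z. Yang, Y. Zhang, Y. Chen and Z. Wang. Variational transport: a convergent particle-based algorithm for distributional optimization. arXiv:2012.11554, 2020.
\end{thebibliography}

\appendix

\section{Proofs of the Main Results}

\subsection{Proof of Theorem \ref{thm:stat}}\label{sec:pf-stat}

\begin{proof}
{\bf Part (i).} Let $D=\dim\cH_{\bar M}\le C\bar M^d$ and
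\[
Z=\|P_{\bar M}(\nu_0-p_0)\|_0=\sup\bigl\{\la g,\nu_0-p_0\ra:g\in\cH_{\bar M},\ \|g\|_0\le1\bigr\}.
\]
Parseval's identity gives $\EE Z^2\le D/N$. Each $g$ in the supremum satisfies $\|g\|_\infty\le\sqrt D$ and has variance at most $\|p_0\|_\infty\le C$. For a class with these bounds, Bousquet's inequality \cite{Bousquet} gives
\[
Z\le2\EE Z+C\sqrt{x/N}+C\sqrt D\,x/N
\]
with probability at least $1-e^{-x}$. Take $x=\bar M^d$. Since $\bar M^d/N=\bar M^{-2r}$ and $r>d/2$, we obtain $Z\le C\bar M^{-r}$. Now \eqref{eq:event} follows from \eqref{eq:bern}.

\medskip\noindent
{\bf Part (ii).} Put $h=a\log M/M$. The function $\log x/x$ decreases on $[e,\infty)$, so $e^{h|\xi|}\le|\xi|^a$ whenever $2\pi\le|\xi|\le M$. Every $f\in\cH_M$ extends to an entire function on $\mathbb C^d$. For $|\im\zeta|\le h$, the Cauchy-Schwarz inequality and $s>d/2+2+a$ give
\[
|\nabla^2f(\zeta)|\le\sum_\xi|\xi|^{2+a}|\hat f(\xi)|\le C\|f\|_s .
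\]
As $\nabla f_l$ is real on $\RR^d$, it follows that
\[
\bigl|\im\bigl(\zeta-\alpha\nabla f_l(\zeta)\bigr)\bigr|\le\bigl(1+C\alpha\|f_l\|_s\bigr)|\im\zeta|\qquad\text{for }|\im\zeta|\le h .
\]
Let $h'=e^{-C\Gamma}h$. By induction over the factors, the entire extension of $T_k$ maps $\{|\im\zeta|\le h'\}$ into $\{|\im\zeta|\le h\}$.

Fix a frequency $|\xi|\le2M$ and let $g=e^{-i\xi\cdot T_k}$. This function is periodic and entire, and $|g|\le e^{2Mh}\le M^2$ on the smaller strip. Shifting the contour of integration gives
\begin{equation}\label{eq:decay}
|\hat g(\eta)|\le M^2e^{-h'|\eta|}.
\end{equation}
The Fourier coefficient of $(T_k)_\sharp(\nu_0-\sigma_0)$ at $\xi$ equals $\int(g-P_{\bar M}g)\,\ud\nu_0$. Its modulus is at most
\[
M^2\sum_{|\eta|>AM}e^{-h'|\eta|}\le M^2e^{-h'AM/2}\sum_\eta e^{-h'|\eta|/2}\le C_\Gamma M^{2+d-aAe^{-C\Gamma}/2}.
\]
The left side of \eqref{eq:couple} is at most $CM^{r+1+d/2}$ times this bound. It remains to choose $A$, and then $M_0$, large enough.
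\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:pf-main}

We begin with some consequences of the assumptions. For $f\in\cU$ we have $F(\Lambda f)=\la f,\Lambda f\ra-F^*(f)$. Hence, for $f,g$ in the neighborhood where \eqref{eq:A1} holds,
\begin{equation}\label{eq:sand}
\la f,\Lambda g-\Lambda f\ra\le F(\Lambda g)-F(\Lambda f)\le\la g,\Lambda g-\Lambda f\ra\le\la f,\Lambda g-\Lambda f\ra+\kappa^{-1}\|\Lambda g-\Lambda f\|_0^2 .
\end{equation}
For $f\in\cK$, the identity $F(\Lambda f)-F_\star=\int_0^1\la f,\Lambda f-\Lambda(tf)\ra\,\ud t$ gives
\begin{equation}\label{eq:quad}
\frac\kappa2\|f\|_0^2\le F(\Lambda f)-F_\star\le\frac L2\|f\|_0^2 .
\end{equation}
If also $\int\Lambda f=1$, the Poincar\'e inequality gives $\kappa\|f\|_0^2\le\la f,\Lambda f-q\ra\le L\|\nabla f\|_0\|f\|_0$. By compactness, $1/C\le\Lambda f\le C$ on $\cK$. Therefore \eqref{eq:localPL} holds for some $\mu>0$.

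By \eqref{eq:sand} and the continuity of $u$, the exact flow satisfies $\frac{\ud}{\ud t}F(\pi_t)=-\int|\nabla u_t|^2\pi_t$. Thus \eqref{eq:localPL} and \eqref{eq:quad} give $\|u_t\|_0\le Ce^{-\mu t/2}$. Using $\|g\|_s\le\|g\|_0^{a/r}\|g\|_r^{1-a/r}$, we obtain
\begin{equation}\label{eq:udecay}
\|u_t\|_s\le Ce^{-2\gamma t},\qquad\text{where }\gamma=\mu a/(8r).
\end{equation}
Finally, for $f\in\cK\cap\cH_M$ and $j=r$, the left side of \eqref{eq:A3} is at most $\|P_M(\Lambda f-q)\|_r\|f\|_r$. Together with \eqref{eq:A2}, this yields
\begin{equation}\label{eq:apriori}
\|f\|_r+\|\Lambda f\|_r\le C\bigl(1+\|P_M\Lambda f\|_r\bigr).
\end{equation}
The next lemma, proved in \S\ref{sec:pf-inner}, locates the solution of the inner problem.

\begin{lemma}\label{lem:inner}
For $B\ge1$ and $\epsilon\in(0,\epsilon_0)$ there are $\delta(B,\epsilon)>0$ and $M_1(B,\epsilon)$ with the following property. Let $M\ge M_1$ and $u\in\cK_0$, and let $\nu$ be a measure with $\|P_M\nu\|_r\le B+1$ and $\|P_M\nu-\Lambda u\|_0\le\delta$. Then $\la f,\nu\ra-F^*(f)$ has a unique maximizer $f$ in $\cH_M$, and $\|f-u\|_s\le\epsilon$.
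\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By \eqref{eq:A2}, $\|p_0\|_r\le C$. We work on the event \eqref{eq:event}. Interpolation gives $\|\sigma_0-p_0\|_\infty\le C\bar M^{-2}$, so $\sigma_0$ is a smooth positive probability density once $M_0$ is large. Put $t_k=k\alpha$ and $\omega=\alpha M^2$, and define
\[
\sigma_t=\bigl(\id-(t-t_k)\nabla f_k\bigr)_\sharp(T_k)_\sharp\sigma_0,\qquad t\in[t_k,t_{k+1}].
\]
We prove by induction that, for a suitable $B\ge1$, every $f_k$ is well defined and
\begin{equation}\label{eq:ind}
\|\sigma_{t_k}\|_r\le B,\qquad\|f_k-u_{t_k}\|_s\le\epsilon_0e^{-\gamma t_k}.
\end{equation}
The order of the constants matters. Constants written $C$ do not depend on $B$, while those written $C_B$ may. We fix $B$ in Step 3 and a time $\tau_1$ in Step 5. Only then are $\omega\le1$ taken small and $M$ large. None of these choices depends on the induction index.

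Suppose that \eqref{eq:ind} holds for all $k\le n$. For these $k$ we have $f_k\in\cK$. The first-order condition and \eqref{eq:udecay} give
\begin{equation}\label{eq:foc}
P_M\Lambda f_k=P_M\nu_k,\qquad\|f_k\|_s\le Ce^{-\gamma t_k}.
\end{equation}
Hence $\alpha\sum_{k\le n}\|f_k\|_s\le\Gamma$ for a constant $\Gamma$. If $c\le1/A$, Theorem \ref{thm:stat}(ii) yields
\begin{equation}\label{eq:couple2}
\|P_{2M}(\nu_k-\sigma_{t_k})\|_{r+1}\le M^{-r},\qquad k\le n+1 .
\end{equation}
We now apply \eqref{eq:apriori}, and then treat the frequencies below and above $M$ separately. For $k\le n$ and $0\le j\le r$, this gives
\begin{equation}\label{eq:close}
\|f_k\|_r+\|\Lambda f_k\|_r\le C_B,\qquad\|\sigma_{t_k}-\Lambda f_k\|_j\le C_BM^{j-r}.
\end{equation}

\medskip\noindent
{\bf Step 1. Estimates within one iteration.} Let $k\le n$ and $t\in[t_k,t_{k+1}]$. Write $f=f_k$, $\sigma=\sigma_t$ and $m=\|f\|_{r+1}$, so that $m\le C_BM$. For small $\alpha$ we have $\alpha\|\nabla^2f\|_\infty\le1/2$, and $S=\id-(t-t_k)\nabla f$ is a diffeomorphism. The smooth field $v=\nabla f\circ S^{-1}$ satisfies
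\[
\partial_t\sigma=\dvg(\sigma v),\qquad\partial_tv=(v\cdot\nabla)v,\qquad\|v\|_{C^1}\le Ce^{-\gamma t}.
\]
By \eqref{eq:comm} and integration by parts, $\frac{\ud}{\ud t}\|v\|_j^2\le C\|\nabla v\|_\infty\|v\|_j^2$. Thus $\|v\|_j\le C\|f\|_{j+1}$ for $j\in\{r,r+1,r+2\}$. Integrating the equation for $v$ and using \eqref{eq:prod} and \eqref{eq:bern}, we obtain
\begin{equation}\label{eq:v}
\|v\|_r\le Cm,\qquad\|v-\nabla f\|_{r+1}\le C\alpha\|f\|_{r+3}\le C\omega m .
\end{equation}
In the same way, $\frac{\ud}{\ud t}\|\sigma\|_r^2\le C\|v\|_{r+1}\|\sigma\|_r^2$, where $\alpha\|v\|_{r+1}\le C_B\omega$. For small $\omega$ this gives $\|\sigma\|_r\le2B$. The equation for $\sigma$ then implies
\begin{equation}\label{eq:incr}
\|\sigma-\sigma_{t_k}\|_{r-1}\le C_B\alpha m\le C_B/M .
\end{equation}
With \eqref{eq:close}, it follows that $\|\sigma-\Lambda f\|_{r-1}\le C_B/M$. By \eqref{eq:A2} and \eqref{eq:foc}, for large $M$,
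\begin{equation}\label{eq:low}
\|\sigma-q\|_{r-1}\le Ce^{-\gamma t}+C_B/M,\qquad\sigma\ge1/C,\qquad\|\sigma\|_{C^1}\le C .
\end{equation}

Let $z=P_M(\sigma-q)$. By \eqref{eq:foc}, \eqref{eq:couple2}, \eqref{eq:incr} and \eqref{eq:bern},
\[
\|z-P_M(\Lambda f-q)\|_{r+1}\le M^{-1}+C_B\omega m .
\]
For small $\omega$, conditions \eqref{eq:A2} and \eqref{eq:A3} therefore give
\begin{gather}
\|z\|_{r+1}\le Cm+M^{-1},\qquad\|z\|_r\le C\|f\|_r+M^{-1}+C_B\omega m,\label{eq:z}\\
\la\nabla z,\nabla f\ra_r\ge\frac\kappa2m^2-Ce^{-2\gamma t}-M^{-1}m .\label{eq:coer}
\end{gather}

\medskip\noindent
{\bf Step 2. Two energy inequalities.} Define the operator $Qg=P_M(qg)$ on $\cH_M$. It is symmetric in $L^2$, with spectrum in $[\min q,\max q]$. Set
\[
E(t)=\int\frac{(J^r\sigma)^2}{\sigma},\qquad G(t)=\la Q^{-1}J^rz,J^rz\ra .
\]
Both are continuous and piecewise smooth on $[0,t_{n+1}]$. By \eqref{eq:low}, $E$ is comparable to $\|\sigma\|_r^2\ge1$, and $G$ is comparable to $\|z\|_r^2$, with constants independent of $B$.

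Let $w=J^r\sigma$. Then $\partial_tw=v\cdot\nabla w+\sigma J^r\dvg v+R_1$, where \eqref{eq:comm} gives
\[
\|R_1\|_0\le C\bigl(\|\nabla v\|_\infty\|\sigma\|_r+\|v\|_r\|\nabla\sigma\|_\infty\bigr)\le C\bigl(e^{-\gamma t}\sqrt E+m\bigr).
\]
Differentiating $E$ and integrating the transport terms by parts, we find
\[
E'=2\la\sigma,\dvg v\ra_r+2\int\frac{wR_1}\sigma-2\int\frac{w^2}\sigma\dvg v .
\]
Since $f\in\cH_M$, we have
\[
\la\sigma,\dvg v\ra_r=\la\sigma,\dvg(v-\nabla f)\ra_r-\la\nabla q,\nabla f\ra_r-\la\nabla z,\nabla f\ra_r .
\]
Using \eqref{eq:v}, \eqref{eq:coer} and $E\ge1/C$, we conclude that
\begin{equation}\label{eq:E}
E'\le-\kappa m^2+Cm\sqrt E+Ce^{-\gamma t}E .
\end{equation}

By itself, \eqref{eq:E} allows exponential growth. The energy $G$ supplies the missing decay of $m$. Let $y=Q^{-1}J^rz$. Differentiating $P_M(qy)=J^rz$ in space gives $Q\nabla y=\nabla J^rz-P_M(y\nabla q)$. Consequently $\|y\|_0\le C\|z\|_r$, $\|\nabla y\|_0\le C\|z\|_{r+1}$, and
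\[
\la\nabla y,q\nabla J^rf\ra=\la Q\nabla y,\nabla J^rf\ra\ge\la\nabla z,\nabla f\ra_r-C\|z\|_r\,m .
\]
Write $J^r(\sigma v)=q\nabla J^rf+R_2$, and split $\sigma v=q\nabla f+(\sigma-q)\nabla f+\sigma(v-\nabla f)$. By \eqref{eq:prod}, \eqref{eq:comm} and \eqref{eq:v},
\[
\|R_2\|_0\le C\bigl(\|f\|_r+\|\sigma-q\|_\infty m+e^{-\gamma t}\sqrt E\bigr)+C_B\omega m .
\]
Now $G'=-2\la\nabla y,J^r(\sigma v)\ra$. Inserting \eqref{eq:z} and \eqref{eq:coer}, we obtain
\[
G'\le-\kappa m^2+Ce^{-2\gamma t}+C(m+M^{-1})\Bigl[\|f\|_r+e^{-\gamma t}\sqrt E+M^{-1}+\bigl(\|\sigma-q\|_\infty+C_B\omega\bigr)m\Bigr].
\]
For every $\epsilon>0$, interpolation gives $\|f\|_r\le\epsilon m+C_\epsilon e^{-\gamma t}$. By \eqref{eq:low}, there is a time $\tau_0$, depending on $\epsilon$ but not on $B$, such that $\|\sigma-q\|_\infty+C_B\omega\le\epsilon$ for $t\ge\tau_0$, provided $M$ is large and $\omega$ is small. We fix a small $\epsilon$ and apply Young's inequality to get
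\begin{equation}\label{eq:G}
G'\le-\frac\kappa2m^2+Ce^{-2\gamma t}E+CM^{-2}\qquad\text{for }t\ge\tau_0 .
\end{equation}

\medskip\noindent
{\bf Step 3. The uniform Sobolev bound.} By \eqref{eq:z}, we can fix $\theta\in(0,\gamma/(r+2)]$, independent of $B$, such that $\theta G\le\kappa(m^2+M^{-2})/4$. Let $\tau_M=\theta^{-1}\log M$, which exceeds $\tau_0$ for large $M$. We consider three ranges of $t\le t_{n+1}$.

For $t\le\tau_0$, inequality \eqref{eq:E} gives $E'\le CE$. Since $E(0)\le C$ and $G\le CE$, both energies are at most $C$ in this range.

For $\tau_0\le t\le\tau_M$, we have $M^{-2}\le e^{-2\theta t}$. By \eqref{eq:E} and \eqref{eq:G}, the function $\mathcal L=E+e^{\theta t}G$ satisfies
\[
\mathcal L'\le-\frac\kappa4e^{\theta t}m^2+Cm\sqrt E+Ce^{-\theta t}E\le Ce^{-\theta t}\mathcal L .
\]
Hence $E\le\mathcal L\le C$.

For $t\ge\tau_M$, we have $M\le e^{\theta t}$, and therefore $m\le(2M)^{r+1}\|f\|_0\le Ce^{-\theta t}$. Now \eqref{eq:E} gives $E'\le Ce^{-\theta t}E$, and again $E\le C$.

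We have shown that $\|\sigma_t\|_r\le B_0$ on $[0,t_{n+1}]$, where $B_0$ depends neither on $B$ nor on $n$. We fix $B\ge B_0$ that also exceeds the constant in \eqref{eq:event}. This proves the first half of \eqref{eq:ind} for $k=n+1$. By \eqref{eq:couple2},
\begin{equation}\label{eq:next}
\|P_M\nu_{n+1}\|_r\le B+1,\qquad\|P_M\nu_{n+1}-\sigma_{t_{n+1}}\|_0\le C_BM^{-r}.
\end{equation}

\medskip\noindent
{\bf Step 4. Descent along the particles.} Let $\Delta_k=F_M(\nu_k)-F_\star$. Whenever $f_k\in\cK$, the first-order condition gives $\Delta_k=F(\Lambda f_k)-F_\star$ and $\int\Lambda f_k=1$. We claim that
\begin{equation}\label{eq:descent}
\Delta_{k+1}\le\rho\Delta_k\qquad\text{if $k\le n$ and $f_{k+1}$ exists and lies in $\cK$.}
\end{equation}
The function $P_{2M}\nu_k-\Lambda f_k$ has $H^r$ norm at most $C_B$ and contains only frequencies above $M$. Its supremum norm is therefore at most $C_BM^{-2}$. Let $I=\int|\nabla f_k|^2\,\ud\nu_k$. Since $|\nabla f_k|^2\in\cH_{2M}$, inequality \eqref{eq:localPL} yields
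\begin{equation}\label{eq:empPL}
I=\int|\nabla f_k|^2P_{2M}\nu_k\ge(1-C_BM^{-2})\,\mu\Delta_k .
\end{equation}
Similarly, for large $M$ we have $\|P_{2M}\nu_k\|_\infty\le C$. Thus every $g\in\cH_M$ with $\|g\|_0=1$ satisfies $\int|\nabla^lg|^2\,\ud\nu_k\le CM^{2l}$ for all $l$. Expanding the entire function $g$ in its Taylor series, we get
\[
|\la g,\nu_{k+1}-\nu_k\ra|\le\sum_{l\ge1}\frac{\alpha^l}{l!}\int|\nabla^lg|\,|\nabla f_k|^l\,\ud\nu_k\le C\sqrt I\sum_{l\ge1}\frac{(\alpha M)^l\|\nabla f_k\|_\infty^{l-1}}{l!}\le C\alpha M\sqrt I .
\]
So $\|P_M(\nu_{k+1}-\nu_k)\|_0\le C\alpha M\sqrt I$. By \eqref{eq:A1} and the first-order conditions, $\|f_{k+1}-f_k\|_0$ obeys the same bound. Using \eqref{eq:sand} and $\|\nabla^2f_k\|_\infty\le C$, we conclude that
\[
\Delta_{k+1}-\Delta_k\le\la f_{k+1},\nu_{k+1}-\nu_k\ra\le\la f_k,\nu_{k+1}-\nu_k\ra+C\alpha^2M^2I\le-\alpha(1-C\omega)I .
\]
Together with \eqref{eq:empPL}, this proves \eqref{eq:descent} for small $\omega$ and large $M$.

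\medskip\noindent
{\bf Step 5. Closing the induction.} Let $\tau_1$ be a large time, depending on $B$.

Suppose first that $t_{n+1}>\tau_1$. By \eqref{eq:low} and \eqref{eq:next}, $\|P_M\nu_{n+1}-q\|_0\le Ce^{-\gamma\tau_1}+C_B/M$. For large $\tau_1$ and $M$, this is at most $\delta(B,\epsilon_0/2)$. Lemma \ref{lem:inner} with $u=0$ shows that $f_{n+1}$ exists, is unique and lies in $\cK$. By \eqref{eq:descent} and \eqref{eq:quad}, $\|f_{n+1}\|_0\le Ce^{-\mu t_{n+1}/4}$. By \eqref{eq:apriori}, $\|f_{n+1}\|_r\le C_B$. Interpolation and \eqref{eq:udecay} now give
\[
\|f_{n+1}-u_{t_{n+1}}\|_s\le C_Be^{-2\gamma t_{n+1}}\le\epsilon_0e^{-\gamma t_{n+1}},
\]
provided $\tau_1$ is large enough. We fix such a $\tau_1$.

Suppose next that $t_{n+1}\le\tau_1$. We compare $\sigma_t$ with the exact flow. Take a maximal coupling $(X_0,Y_0)$ of $\sigma_0$ and $p_0$ on $[0,1)^d$, so that $\EE|X_0-Y_0|^2\le C/M$. In $\RR^d$, let $\dot X_t=-\nabla f_k(X_{t_k})$ on $[t_k,t_{k+1}]$, and let $\dot Y_t=-\nabla u_t(Y_t)$. Modulo $\ZZ^d$, these points have laws $\sigma_t$ and $\pi_t$. For $\pi_t$ this follows from uniqueness for the continuity equation with a Lipschitz field. The Hessians of $f_k$ and $u_t$ are bounded by $C$, so Taylor's formula gives
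\[
\bigl(\nabla f_k(x)-\nabla u_t(y)\bigr)\cdot(x-y)\ge(f_k-u_t)(x)-(f_k-u_t)(y)-C|x-y|^2 .
\]
By \eqref{eq:A1} and \eqref{eq:close}, we also have
\[
\la f_k-u_t,\sigma_{t_k}-\pi_t\ra\ge\la f_k-u_t,\sigma_{t_k}-\Lambda f_k\ra\ge-C_B/M .
\]
Since $|X_t-X_{t_k}|\le C\alpha$, the function $D(t)=\EE|X_t-Y_t|^2$ satisfies $D'\le CD+C_B/M$. Hence $D\le C_Be^{C\tau_1}/M$ on $[0,t_{n+1}]$. By \eqref{eq:low} and \eqref{eq:A2}, $g=\sigma_t-\pi_t$ is $C$-Lipschitz, so
\[
\|\sigma_t-\pi_t\|_0^2=\EE\bigl[g(X_t)-g(Y_t)\bigr]\le C\sqrt{D(t)} .
\]
For large $M$, this bound and \eqref{eq:next} allow us to apply Lemma \ref{lem:inner} with $u=u_{t_{n+1}}$ and $\epsilon=\epsilon_0e^{-\gamma\tau_1}$. The lemma gives the second half of \eqref{eq:ind} for $k=n+1$.

The base case $k=0$ follows directly from \eqref{eq:event} and Lemma \ref{lem:inner}, because $P_M\nu_0=P_M\sigma_0$. Thus \eqref{eq:ind} holds for all $k$, and each $T_k$ is a diffeomorphism.

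\medskip\noindent
{\bf Step 6. The objective value.} From now on, $C$ may depend on the fixed $B$. Inequality \eqref{eq:descent} proves \eqref{eq:main2}. By \eqref{eq:foc}, $\alpha\sum_k\|f_k\|_{C^2}\le C$. Hence the particles converge, and $P_M\nu_k=P_M\Lambda f_k\to P_Mq$, which is the claim about their limits.

The same sum shows that $1/C\le\det\nabla T_k\le C$. Since
\[
\hat p_k-\sigma_{t_k}=\bigl[(p_0-\sigma_0)/\det\nabla T_k\bigr]\circ T_k^{-1},
\]
the bounds on $p_0-\sigma_0$ and \eqref{eq:close} yield
\[
\|\hat p_k-\Lambda f_k\|_0\le CM^{-r},\qquad\|\hat p_k-\Lambda f_k\|_\infty\le CM^{-2}.
\]
The map $\Lambda$ is open and $\Lambda\cK$ is compact. For large $M$, the function $\Lambda^{-1}\hat p_k$ therefore lies in the neighborhood where \eqref{eq:A1} holds. By \eqref{eq:sand}, \eqref{eq:quad} and Young's inequality,
\[
|F(\hat p_k)-F_\star-\Delta_k|\le C\sqrt{\Delta_k}\,M^{-r}+CM^{-2r}\le\Delta_k/3+CM^{-2r}.
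\]
Thus $F(\hat p_k)-F_\star\le\frac43\rho^k\Delta_0+CM^{-2r}$. Taking $k=0$ in the same display gives $\Delta_0\le\frac32[F(p_0)-F_\star]+CM^{-2r}$. These two bounds prove \eqref{eq:main}.
\end{proof}

\subsection{Proof of Corollary \ref{cor:fixed}}\label{sec:pf-fixed}

\begin{proof}
Dirac masses are bounded in $H^{-r}$, so $\EE\|\nu_0-p_0\|_{-r}^2\le C/N$. By the bounded differences inequality, $\|\nu_0-p_0\|_{-r}^2\le C\log N/N$ with probability at least $1-1/(2N)$. For large $N$, this event and that of Theorem \ref{thm:main} hold together with probability at least $1-1/N$. By \eqref{eq:decay}, $\|e^{-i\xi\cdot T_k}\|_r\le C_M$ for all $|\xi|\le M$ and all $k$. Hence $\eta_k=\|P_M(\hat p_k-\nu_k)\|_0$ satisfies $\eta_k^2\le C_M\log N/N$.

By \eqref{eq:A1}, convexity and the equivalence of norms on $\cH_M$, there is $c_M>0$ such that
\[
F^*(f_k+g)\ge F^*(f_k)+\la g,\nu_k\ra+\frac\kappa2\|g\|_0\min\{\|g\|_0,c_M\}\qquad\text{for all }g\in\cH_M .
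\]
Once $\eta_k\le\kappa c_M/2$, it follows that
\[
0\le F_M(\hat p_k)-F_M(\nu_k)-\la f_k,\hat p_k-\nu_k\ra\le\eta_k^2/(2\kappa).
\]
By \eqref{eq:quad}, $|F_M(\hat p_k)-F_\star-\Delta_k|\le\Delta_k/3+C\eta_k^2$. We conclude as in Step 6 above.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}\label{sec:pf-lower}

\begin{proof}
Let $\|\cdot\|_{\rm TV}$ be the norm dual to $C(\cX)$. We apply \eqref{eq:A1} near zero. For $\|g\|_\infty\le1$ and all small $t>0$, it gives $F^*(tg)\le F^*(0)+t\la g,q\ra+Ct^2$. Hence every probability measure $p$ satisfies $F(p)-F_\star\ge t\|p-q\|_{\rm TV}-Ct^2$. Taking $t$ to be a small multiple of $\|p-q\|_{\rm TV}$, we obtain
\begin{equation}\label{eq:reduce}
F(T_\sharp p_0)-F_\star\ge c\|T_\sharp p_0-q\|_{\rm TV}^2=c\|p_0-\tilde p\|_{\rm TV}^2,\qquad\text{where }\tilde p=(T^{-1})_\sharp q .
\end{equation}
The measure $\tilde p$ is an estimator of $p_0$.

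Let $\ell=\lceil N^{1/(2r+d)}\rceil$, and fix a nonzero $\varphi\in C_c^\infty((0,1)^d)$ with zero integral. For signs $\varepsilon_j$ indexed by $j\in\{0,\dots,\ell-1\}^d$, put
\[
p_\varepsilon(x)=1+c_1\ell^{-r}\sum_j\varepsilon_j\varphi(\ell x-j).
\]
The sum has $H^l$ norm $O(\ell^l)$ for integers $l\ge0$, and so also for $l=r$ by interpolation. Thus $p_\varepsilon\in\cP(2)$ for small $c_1$. Changing one sign gives a $\chi^2$-divergence of at most $Cc_1^2\ell^{-2r-d}\le Cc_1^2/N$. For small $c_1$, Pinsker's inequality then shows that the two laws of the sample differ by at most $1/2$ on every event. If $\varepsilon$ is uniform, any guess of a given sign is therefore wrong with probability at least $1/4$.

Let $\hat\varepsilon$ minimize $\|p_{\hat\varepsilon}-\tilde p\|_{\rm TV}$. The expected fraction of wrong signs is at least $1/4$. So for some fixed $\varepsilon$, this fraction is at least $1/8$ with probability at least $1/8$. On that event,
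\[
\|p_\varepsilon-\tilde p\|_{\rm TV}\ge\|p_\varepsilon-p_{\hat\varepsilon}\|_{\rm TV}/2\ge c\ell^{-r}.
\]
The theorem follows from \eqref{eq:reduce}.
\end{proof}

\section{Proofs of the Auxiliary Results}

\subsection{Proof of Proposition \ref{prop:const}}\label{sec:pf-const}

\begin{proof}
Let $Z$ be a standard Gaussian vector and let $\epsilon>0$. Let $p_x$ be the density of $x+\epsilon Z$ on $\cX$, and put $g(x)=F(p_x)$ and $f_x=f_{p_x}$. The variational form gives
\[
g(y)-g(x)\ge\EE\bigl[f_x(y+\epsilon Z)-f_x(x+\epsilon Z)\bigr].
\]
Thus $g$ is Lipschitz and has a maximizer $x$. For this $x$, the right side is nonpositive and vanishes at $y=x$, so $\EE\nabla f_x(x+\epsilon Z)=0$. By \eqref{eq:PL},
\[
\mu(\max g-\inf F)\le\EE|\nabla f_x(x+\epsilon Z)|^2\le\EE|\nabla f_x(x+\epsilon Z)-\nabla f_x(x)|^2\le dH^2\epsilon^2 .
\]
For any density $p$ and any $y$, we have $f_p(y)-F^*(f_p)\le g(y)+\sqrt dH\epsilon$. Integrating against $p$ gives
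\[
F(p)\le\inf F+dH^2\epsilon^2/\mu+\sqrt dH\epsilon .
\]
Letting $\epsilon\to0$ shows that $F(p)=\inf F$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:ex}}\label{sec:pf-ex}

\begin{proof}
{\bf Assumption \ref{as:obj} for Example \ref{ex:div}.} Let $\cU$ consist of the continuous functions with values in the open interval $\phi'((0,\infty))$, and let $\psi=(\phi')^{-1}$. Then $\Lambda f=q\psi(f)$ is a homeomorphism onto the positive continuous functions, and $\Lambda0=q$. Near a compact $\cK\subset\cU$, all functions take values in one compact interval, on which $\psi'$ is bounded above and away from zero. This gives \eqref{eq:A1}, and \eqref{eq:moser} gives \eqref{eq:A2}.

For \eqref{eq:A3}, write $\nabla(\Lambda f-q)=b\nabla f+(\psi(f)-1)\nabla q$ with $b=q\psi'(f)\ge c$. For $j\in\{r,r+1\}$ we have
\[
\|\nabla b\|_\infty\le C,\qquad\|b\|_{j-1}\le C(1+\|f\|_{j-1}),\qquad\|\nabla f\|_\infty\le C\min\{1,\|f\|_{j-1}\}.
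\]
By \eqref{eq:comm} and \eqref{eq:moser}, $\|J^{j-1}\nabla(\Lambda f-q)-b\nabla J^{j-1}f\|_0\le C\|f\|_{j-1}$. The left side of \eqref{eq:A3} is therefore at least $c\|f\|_j^2-C\|f\|_{j-1}\|f\|_j$. Interpolation and Young's inequality give \eqref{eq:A3}.

\medskip\noindent
{\bf Assumption \ref{as:obj} for Example \ref{ex:mf}.} Let $\cU=C(\cX)$ and $\Psi(p)=\log(p/q)+W(p-q)$. Given $f$, minimize the strongly convex functional $\int(e^{f-h}+h)q+\|h\|_W^2/2$ over the RKHS of $W$. The minimizer satisfies $h=W(qe^{f-h}-q)$. Comparison with $h=0$, using $e^{f-h}+h\ge1+f$, bounds $\|h\|_\infty$ in terms of $\|f\|_\infty$. Thus $\Lambda f=qe^{f-h}$ solves $\Psi(\Lambda f)=f$. By strict convexity it is the unique maximizer in the definition of $F^*(f)$, and so it is a subgradient of $F^*$ at $f$.

For $p,p'$ bounded above and away from zero,
\[
\la\Psi p-\Psi p',p-p'\ra\ge c\|p-p'\|_0^2,\qquad\|\Psi p-\Psi p'\|_0\le C\|p-p'\|_0 .
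\]
This proves \eqref{eq:A1} on bounded subsets of $C(\cX)$. On such sets, the map $f\mapsto h=W(\Lambda f-q)$ is therefore Lipschitz from $L^2$ to every $H^j$. Hence $\Lambda$ is continuous, with continuous inverse $\Psi$. Being a continuous choice of subgradient, it is the G\^ateaux derivative of $F^*$. Finally, \eqref{eq:A2} and \eqref{eq:A3} follow by applying the KL case of Example \ref{ex:div} to $f-h$ and using $\|h\|_j\le C\|f\|_0$.

\medskip\noindent
{\bf Assumption \ref{as:flow}.} Suppose first that $p_0\in\cP(R)$ is smooth. The constants below depend on $p_0$ only through $R$.

In Example \ref{ex:div}, the ratio $w=\pi/q$ solves $q\,\partial_tw=\dvg(qw\phi''(w)\nabla w)$. The maximum principle keeps $w$ between its initial extremes, so the equation is uniformly parabolic. By the classical theory \cite[Ch.~V]{LSU}, it has a global smooth solution. Its $C^1$ norm is bounded by $C$ on $[0,1]$, and the interior estimates on unit time intervals give the same bound afterwards.

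In Example \ref{ex:mf}, the equation is $\partial_t\pi=\Delta\pi+\dvg(\pi\nabla(V+W\pi))$. Since $\pi_t$ is a probability density, all spatial derivatives of the drift are bounded uniformly in time. The solution is therefore global and smooth. The two-sided Gaussian bounds \cite{Aronson} on unit time intervals, together with conservation of mass, give $1/C\le\pi_t\le C$. Linear parabolic estimates \cite{LSU} then give $\|\pi_t\|_{C^1}\le C$.

In both cases, let $u=\Lambda^{-1}\pi$. Estimates \eqref{eq:prod}--\eqref{eq:moser} show that $J^r(\pi\nabla u)=b\nabla J^r\pi+R_3$ with $\|R_3\|_0\le C\|\pi\|_r$. Here $b=w\phi''(w)\ge c$ in the first case and $b=1$ in the second. By interpolation,
\[
\frac{\ud}{\ud t}\|\pi\|_r^2\le-c\|\pi\|_{r+1}^2+C\|\pi\|_{r+1}\|\pi\|_r\le-\frac c2\|\pi\|_r^2+C .
\]
So $\pi_t$, and hence $u_t$, is bounded in $H^r$ uniformly in time. Moreover, $u_t$ takes values in a fixed compact interval $I\ni0$, which in Example \ref{ex:div} lies inside $\phi'((0,\infty))$. We take $\cK_0=\{f:\|f\|_r\le C,\ f(\cX)\subset I\}$.

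For general $p_0\in\cP(R)$, mollification preserves $\cP(R)$. The corresponding solutions are bounded in $H^r$, and their time derivatives are bounded in $H^{r-2}$. By the Arzel\`a-Ascoli theorem, a subsequence converges in $C^2(\cX)$, locally uniformly in time. The limit is the required flow.
\end{proof}

\subsection{Proof of Lemma \ref{lem:inner}}\label{sec:pf-inner}

\begin{proof}
Let $g=P_Mu$. Then $\|g-u\|_s\le CM^{-a}$, so $g\in\cK$ for large $M$. By \eqref{eq:A1} and \eqref{eq:A2}, the function $z_0=P_M\Lambda g$ satisfies $\|z_0\|_r\le C$ and $\|z_0-\Lambda u\|_0\le CM^{-r}$. Put $z_t=(1-t)z_0+tP_M\nu$. Let $\Theta$ be the set of $t\in[0,1]$ for which $P_M\Lambda f=z_t$ has a solution $f\in\cK\cap\cH_M$. This set contains zero, and it is closed by compactness.

Any such solution satisfies $\kappa\|f-g\|_0\le\|z_t-z_0\|_0\le\delta+CM^{-r}$ by \eqref{eq:A1}, and $\|f\|_r\le CB$ by \eqref{eq:apriori}. For small $\delta$ and large $M$, interpolation gives $\|f-u\|_s\le\epsilon<\epsilon_0$. Thus $f$ is an interior point of $\cK\cap\cH_M$ relative to $\cH_M$. On this set, $P_M\Lambda$ is continuous, and it is injective by \eqref{eq:A1}. By invariance of domain, $\Theta$ is open in $[0,1]$. Hence $1\in\Theta$.

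The solution at $t=1$ is a critical point of the concave function $\la f,\nu\ra-F^*(f)$ on $\cH_M$. This function is strictly concave near that point, which is therefore its unique maximizer.
\end{proof}

\end{document}
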